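# Tight bounds on the minimax relative regret for resource-constrained project scheduling with uncertain activity durations

Claude

*Autonomous unpublished manuscript*

An earliest-start policy resolves all resource conflicts of a project before the activity durations are known. This article determines how much the best such policy can lose against the optimal schedule in hindsight. Consider projects with at most $n$ activities, at most $h$ activities on any precedence chain, and positive durations that each vary by a factor of at most $\gamma$. If the number of resource types is unrestricted, the worst-case minimax makespan ratio (one plus the minimax relative regret) is $\Theta(\min\{\gamma,\sqrt{hn},n^{2/3}\})$. In particular, every project has one policy that is within a factor $2n^{2/3}$ of optimal for all durations simultaneously. The exponent $2/3$ is best possible, even for disjoint chains and unit-capacity resources, and even if the policy is drawn at random. For a fixed number of resource types the answer is $\Theta(\min\{\gamma,\sqrt n\})$, and a policy with ratio $O(\sqrt n)$ can be found in polynomial time.

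**Keywords:** project scheduling, RCPSP, robust optimization, relative regret, earliest-start policies.

## 1 Introduction

Resources often have to be committed before a project starts. In the resource-constrained project scheduling problem (RCPSP), such a commitment is modeled by an *earliest-start policy* (ES-policy). The planner adds precedence constraints until no resource conflict can occur, and each activity then starts as soon as its predecessors have finished.

Artigues, Leus and Talla Nobibon [1] proposed to choose an ES-policy by minimizing its maximum regret over a set of duration scenarios. They defined an absolute and a relative version of this problem. They showed that the relative regret need not be maximized at an extreme scenario, and developed their algorithms for the absolute regret only.

The relative regret is independent of the unit of time, so it allows a question about the model itself: *how large can the minimax relative regret be?* The answer is the price of using ES-policies at all, however much effort goes into finding the best one.

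Two observations are elementary. No ES-policy exceeds the optimal makespan by more than a factor $n$, the number of activities. A factor of order $\sqrt n$ is unavoidable for $n$ activities on $\sqrt n$ identical machines. We show that the true order is $n^{2/3}$. It arises only when precedence constraints are combined with many resource types; if either is missing, the order is $\sqrt n$.

Our contributions are the following.

1. We determine the worst case up to a constant factor, jointly in the number of activities, the height of the precedence network and the spread of the durations. The main step is a lower bound against all ES-policies.
2. We give polynomial-time constructions that use no duration information. For $d$ resource types they achieve makespan ratios $O(\sqrt{dn})$ and $O(n^{2/3}+d)$.
3. For arbitrarily correlated random durations, we show that the worst-case gap in expected makespan between ES-policies and general non-anticipative policies also has order $n^{2/3}$.

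Section 2 reviews related work. Section 3 contains the definitions, the main theorem and an example. Section 4 expresses the worst-case ratio of a policy combinatorially. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 concludes.

## 2 Sequencing before the durations are known

ES-policies and the more general preselective policies come from stochastic scheduling; see Igelmund and Radermacher [6] and Stork [11]. Besides the regret models of [1], ES-policies serve as first-stage decisions in two-stage robust project scheduling [2]. These works focus on structure and on computing good policies. We are not aware of earlier bounds on the optimal relative regret beyond elementary ones.

On identical machines, an ES-policy amounts to a fixed assignment and sequence. List scheduling, which assigns machines during execution, is always within a factor two of optimal [4]. Sagnol and Schmidt genannt Waldschmidt [9] study policies between these two extremes for independent random durations. Das and Sun [3] give an $O(d+\log n)$-competitive algorithm with precedence constraints and $d$ resource types, in an online model where an activity and its duration are revealed before it must be started.

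Two lines of work are closer to ours. Salamon and Galpin [10] add precedence constraints to a network without resources in order to make it series-parallel. They show that the slowdown can exceed two when the durations are unknown, by turning an antichain into a chain and giving its members long durations. We use the same kind of scenario. Jia et al. [7] study *universal* set cover, in which elements are assigned to sets before the elements to be covered are known. In the unweighted case they obtain a tight ratio of order $\sqrt n$ by greedily removing large sets (see also [5]). Our upper bounds start from their greedy idea; precedence constraints are what changes the exponent.

One step of our lower bound says that random chains cannot be aligned into few parallel groups. It is related to the fact that random sequences have no short common supersequence, used by Jiang and Li [8]. A connection between supersequences and resource-constrained scheduling also appears in [3]. The additional difficulty here is that an ES-policy is an arbitrary partial order, and that the long chain we find in it must consist of activities that could all have run together.

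## 3 Definitions and problem statement

### 3.1 Project scheduling

We follow the notation of [1]. The activities are $V=\{0,1,\dots,n+1\}$, where $0$ and $n+1$ are dummy start and end activities. We write $N=\{1,\dots,n\}$, and all chains and antichains below are subsets of $N$. The precedence relation $E$ is a strict partial order. The *height* of a set $U\subseteq N$ is the largest size of a chain of $E$ in $U$, and the height of the project is that of $N$.

There are $d\ge1$ renewable resource types. Type $k$ has availability $b_k$, and activity $i$ requires $b_{ik}\le b_k$ units of it. A set $A\subseteq N$ is *resource feasible* if $\sum_{i\in A}b_{ik}\le b_k$ for all $k$. It is *admissible* if it is also an antichain of $E$. The activities in progress at any time in a feasible schedule form an admissible set, and subsets of admissible sets are admissible. An antichain that is not resource feasible is a *forbidden set*.

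The duration of $i\in N$ lies in a finite set or closed interval $P_i$, with minimum $p_i^{\min}>0$ and maximum $p_i^{\max}$. A *scenario* is a vector $\mathbf p\in\mathcal P=\prod_iP_i$. The *spread* of the project is $\max_i p_i^{\max}/p_i^{\min}$.

### 3.2 Scheduling policies

A *selection* $X$ is a set of additional precedence arcs. It is *sufficient* if $E\cup X$ is acyclic and every antichain of its transitive closure $\prec_X$ is resource feasible. We identify a sufficient selection with its ES-policy.

The makespan $s_{n+1}(X,\mathbf p)$ is the largest total duration of a chain of $\prec_X$. The optimal RCPSP makespan is $s^*_{n+1}(\mathbf p)=\min_X s_{n+1}(X,\mathbf p)$, where $X$ ranges over the sufficient selections.

### 3.3 Problem statement

The maximum relative regret of $X$ and the minimax relative regret of the project are
$$
\tilde\rho^{\max}(X)=\max_{\mathbf p\in\mathcal P}\frac{s_{n+1}(X,\mathbf p)}{s^*_{n+1}(\mathbf p)}-1,
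\qquad
\tilde\rho^*=\min_X\tilde\rho^{\max}(X).
$$
Let $\Phi(n,h,\gamma)$ be the supremum of $1+\tilde\rho^*$ over all projects with at most $n$ non-dummy activities, height at most $h$, spread at most $\gamma$, and any number of resource types.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all positive integers $n,h$ and all $\gamma\ge1$,*
$$
c\,\min\{\gamma,\sqrt{hn},\,n^{2/3}\}\;\le\;\Phi(n,h,\gamma)\;\le\;\min\{\gamma,\,2\sqrt{hn},\,2n^{2/3}\}.
$$

For large spread, the worst case thus grows with the height until $h$ reaches $n^{1/3}$, and then stops growing. The upper bound is proved in Section 5.1 and the lower bound in Section 6.4.

### 3.4 Example project

Natural policies can be far worse than Theorem 1 allows. Take $n=2m$ unrelated activities, with $m\ge3$, and one resource type with availability $m$. There are $m$ *thin* activities with requirement $1$ and $m$ *thick* ones with requirement $m-1$. Let $P_i=\{1,m\}$ for all $i$.

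No two thick activities can overlap. Running all thin activities together, followed by the thick ones in series, is therefore within a factor two of optimal in every scenario. We compare this with the two benchmark heuristics of [1], in the scenario where the thin activities take $m$ and the thick ones take $1$. The optimal makespan in this scenario is at most $2m$.

The first heuristic returns a policy that is optimal for the average durations. These are all equal, so the resulting schedule has $m$ slots, and slot $j$ contains one thin activity $u_j$ and one thick activity $v_j$. Suppose that $u_i,u_j,u_l$ form an antichain of $\prec_X$, with $i<j<l$. The set $\{u_i,u_j,v_j\}$ is forbidden, which forces $u_i\prec_Xv_j$. Likewise $v_j\prec_Xu_l$, a contradiction. By Dilworth's theorem, at least $m/2$ thin activities form a chain, and the makespan ratio is at least $n/8$.

The second heuristic minimizes the number of comparable pairs. Let $t$ be the largest size of a chain of thin activities. The thin activities incomparable with a given thick one must form a chain. Hence at least $\binom m2+\binom t2+m(m-t)$ pairs in $N$ are comparable. This expression is strictly decreasing for $t\le m$, and its value at $t=m$ is attained by two parallel chains. So $t=m$, and the ratio is at least $n/4$.

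## 4 Evaluation of an ES-policy over all durations

For a sufficient selection $X$, define
$$
\kappa(X)=\max\{|A| : A\text{ is admissible and is a chain of }\prec_X\}.
$$
This is the largest number of activities that could run together but that $X$ puts in series. We will show that it is exactly the worst-case makespan ratio of $X$ over all positive durations.

We first describe the policies used in our upper bounds. A *batch sequence* is a sequence $B_1,\dots,B_L$ of disjoint admissible sets such that $(i,j)\in E$, $i\in B_a$ and $j\in B_b$ imply $a<b$. It need not cover $N$.

**Lemma 1.** *(a) Let $B_1,\dots,B_L$ be a batch sequence with union $U$. There is a sufficient selection $X$ that executes these batches, and the individual activities of $N\setminus U$, one after another. If every admissible set has at most $t$ members outside $U$, then $\kappa(X)\le L+t$.*

*(b) If $U$ has height at most $\lambda$ and is a union of $\mu$ resource-feasible sets, then $U$ is the union of a batch sequence of length at most $\lambda\mu$.*

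**Proof:** (a) For $v\notin U$, let $a(v)$ be the largest index of a batch that contains a predecessor of $v$, or $0$ if there is none. Insert $v$ as a singleton in the gap after $B_{a(v)}$, where gap $0$ lies before $B_1$. Order the singletons within each gap consistently with $E$.

Consider $(u,v)\in E$. If $v\in U$ and $u\in U$, or if $v\notin U$ and $u\in U$, then $u$ comes first by construction. If $u\notin U$, we use that every predecessor of $u$ is a predecessor of $v$. This gives $a(u)\le a(v)$ when $v\notin U$, and $a(u)<b$ when $v\in B_b$. So the new sequence respects $E$.

Let $X$ make each set in this sequence precede all later ones. Every antichain of $\prec_X$ lies within one set, so $X$ is sufficient. A chain contains at most one member of each batch, which gives the bound on $\kappa(X)$.

(b) Let the *level* of $v\in U$ be the largest size of a chain in $U$ that ends in $v$. There are at most $\lambda$ levels, and each is an antichain. Split each level into at most $\mu$ resource-feasible sets, and list these sets by increasing level. $\square$

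**Theorem 2.** *For every sufficient selection $X$,*
$$
\sup_{\mathbf p>0}\frac{s_{n+1}(X,\mathbf p)}{s^*_{n+1}(\mathbf p)}=\kappa(X).
$$

**Proof:** Fix $\mathbf p$, a longest chain $C$ of $\prec_X$, and an optimal schedule. At any time in this schedule, the members of $C$ in progress form an admissible chain of $\prec_X$, so there are at most $\kappa(X)$ of them. Integrating over time gives $\sum_{i\in C}p_i\le\kappa(X)\,s^*_{n+1}(\mathbf p)$.

Conversely, let $A$ be an admissible chain of size $\kappa(X)$. Give its members duration $\gamma$ and all other activities duration $1$. The makespan of $X$ is at least $\gamma\kappa(X)$. Lemma 1(a), applied to the single batch $A$, gives a schedule of makespan at most $\gamma+n$. Now let $\gamma\to\infty$. $\square$

In particular, $1+\tilde\rho^{\max}(X)\le\kappa(X)$ for every scenario set, whether or not the maximum is attained at an extreme scenario.

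## 5 Policies with small regret

### 5.1 A policy for every project

We use the following greedy step, in the spirit of [7]. Take a family of sets that is closed under taking subsets, such as the admissible sets or the antichains. To *peel $q$ sets* from $W\subseteq N$ means to remove, $q$ times in succession, a largest member of the family contained in what remains of $W$.

Afterwards, every member of the family contains at most $n/(q+1)$ remaining activities. Indeed, if one contains $t$ of them, then each peeled set had size at least $t$, and so $(q+1)t\le n$.

**Theorem 3.** *Every project with $n$ non-dummy activities and height $h$ has a sufficient selection $X$ with $\kappa(X)\le2\min\{\sqrt{hn},n^{2/3}\}$.*

**Proof:** Peel $q$ admissible sets from $N$, and let $U$ be their union. A chain of $E$ meets each peeled set at most once, so $U$ has height at most $\min\{h,q\}$. Lemma 1 yields a selection with
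$$
\kappa(X)\le q\min\{h,q\}+\frac n{q+1}.
$$
The choice $q=\lfloor\sqrt{n/h}\rfloor$ gives $2\sqrt{hn}$, and the choice $q=\lfloor n^{1/3}\rfloor$ gives $2n^{2/3}$. $\square$

If the spread is at most $\gamma$ and $X$ is optimal for $\mathbf p^{\min}$, then every scenario satisfies
$$
s_{n+1}(X,\mathbf p)\le\gamma\,s_{n+1}(X,\mathbf p^{\min})=\gamma\,s^*_{n+1}(\mathbf p^{\min})\le\gamma\,s^*_{n+1}(\mathbf p).\tag{1}
$$
Together with Theorems 2 and 3, this proves the upper bound in Theorem 1.

### 5.2 Polynomial-time constructions

Finding a largest admissible set is NP-hard. A largest antichain, however, can be found by bipartite matching, which suggests treating precedence and resources separately.

**Theorem 4.** *For a project with $n$ non-dummy activities, height $h$ and $d$ resource types, one can compute in polynomial time, without using the durations,*

*(a) a sufficient selection with $\kappa(X)\le2(1+\sqrt d)\sqrt n$;*

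*(b) a sufficient selection with $\kappa(X)\le3\min\{\sqrt{hn},n^{2/3}\}+d$.*

**Proof:** (a) Put $m=\lceil\sqrt{n/d}\rceil$ and $q=\lfloor\sqrt n\rfloor$. Call activity $i$ *heavy* if $b_{ik}>b_k/m$ for some $k$, and *light* otherwise. An admissible set contains at most $d(m-1)$ heavy activities, and any $m$ light activities are resource feasible.

Peel $q$ antichains from the light activities. Their union $U$ has at most $q$ levels. Cutting each level into groups of size at most $m$ gives a batch sequence of length at most $q+n/m$. By Lemma 1(a),
$$
\kappa(X)\le q+\frac nm+d(m-1)+\frac n{q+1}\le2\sqrt n+2\sqrt{dn}.
$$

(b) Within any set of activities, we can find a resource-feasible subset whose size is within $d$ of the maximum. To do so, maximize $\sum_ix_i$ subject to $\sum_ib_{ik}x_i\le b_k$ for all $k$ and $0\le x_i\le1$. An optimal vertex has at most $d$ fractional coordinates, and we round these down.

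If $h\le n^{1/3}$, let $q=\lfloor\sqrt{n/h}\rfloor$ and $W=N$. Otherwise, let $q=\lfloor n^{1/3}\rfloor$ and let $W$ be the union of $q$ antichains peeled from $N$. Write $M=\min\{\sqrt{hn},n^{2/3}\}$. In both cases $n/(q+1)\le M$, the height $\lambda$ of $W$ satisfies $\lambda q\le M$, and an admissible set has at most $n/(q+1)$ members outside $W$.

Now remove $q$ resource-feasible sets from $W$ in succession, using the linear program each time, and let $U$ be their union. If $W\setminus U$ contains a resource-feasible set of size $t$, then $q(t-d)+t\le n$, and so $t\le n/(q+1)+d$. Lemma 1 gives $\kappa(X)\le\lambda q+2n/(q+1)+d\le3M+d$. $\square$

Unless P = NP, no polynomial-time algorithm guarantees a ratio $O(n^{2/3}+d^{1-\varepsilon})$ for a fixed $\varepsilon>0$. To see this, encode a graph on $N$ by $d=n$ resource types. Type $v$ has availability $n$; activity $v$ needs all $n$ units of it, and each neighbor of $v$ needs one. The resource-feasible sets are then exactly the stable sets. With unit durations and no precedence constraints, the optimal makespan is the chromatic number, and every policy yields a coloring with as many colors as its makespan. Approximating the chromatic number within $n^{1-\delta}$ is NP-hard for every $\delta>0$ [12].

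## 6 Projects with large regret

### 6.1 A fixed number of resource types

Take $m^2$ unrelated activities on $m$ identical machines, with $P_i=\{1,\gamma\}$. Every antichain of a sufficient selection has size at most $m$, so some chain has $m$ members. Give these duration $\gamma$ and all other activities duration $1$. The optimal makespan is at most $\gamma+m-1$, so
$$
1+\tilde\rho^*\ge\frac{m\gamma}{\gamma+m-1}\ge\tfrac12\min\{\gamma,m\}.
$$
Combining this with (1) and Theorem 4(a) settles the case of fixed $d$, at every height.

**Corollary 1.** *For every fixed $d\ge1$, the supremum of $1+\tilde\rho^*$ over projects with at most $n$ non-dummy activities, at most $d$ resource types and spread at most $\gamma$ is $\Theta(\min\{\gamma,\sqrt n\})$.*

### 6.2 A random project

Let $m$ be a sufficiently large multiple of $4$, and let $h$ be an integer with $1\le h\le m$. Set
$$
n=hm^2,\qquad L=hm,\qquad g=1000m,\qquad r=\lceil9\ln m\rceil.
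$$
The precedence network consists of $m^2$ disjoint chains, called *jobs*, with $h$ activities each.

Every activity $v$ receives a *word* $w(v)=(w_1(v),\dots,w_r(v))$ with letters in $\{1,\dots,g\}$. Two words *meet* if they agree in at least one position. For each pair of activities whose words do not meet, we create a resource type with availability one that is used by these two activities only. A set is then resource feasible if and only if its words meet pairwise.

For a position $\ell$ and a letter $a$, form the set $A_{\ell a}$ as follows. From each job that has an activity $v$ with $w_\ell(v)=a$, take the lowest-numbered such activity. The set $A_{\ell a}$ is admissible. Let $\mathbf p^{\ell a}$ be the scenario with duration $\gamma$ on $A_{\ell a}$ and duration $1$ elsewhere.

**Theorem 5.** *There is a constant $m_0$ such that, for all $m\ge m_0$ and $h$ as above, the words can be chosen so that the following hold for every $\gamma\ge1$:*

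*(a) $s^*_{n+1}(\mathbf p^{\ell a})\le\gamma+2000\,hm$ for all $\ell$ and $a$;*

*(b) every sufficient selection $X$ satisfies*
$$
\frac1{rg}\sum_{\ell,a}s_{n+1}(X,\mathbf p^{\ell a})\ge\frac{\gamma\,hm}{10^4}.
$$

The idea is to cut a linear extension of $\prec_X$ into short blocks. Two disjoint incomparable pairs can reach across a block only if the words in that block are very special, and the precedence constraints prevent most blocks from being special. Hence $X$ puts many blocks essentially in series. A typical set $A_{\ell a}$ visits a constant fraction of these blocks, and so contains a long chain.

### 6.3 Three properties of random words

An *activity list* is a linear extension of $E$ on $N$. We cut each list into $L$ consecutive *blocks* of $m$ activities, and introduce two notions.

A *frame* is a quadruple of words $(x,y,x',y')$ in which each of $x,y$ agrees with each of $x',y'$ in at most six positions. A word *fits* the frame if it meets at least one of $x,y$ and at least one of $x',y'$. A block is *exceptional* if the words of all its activities fit a common frame.

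Given a list, a pair $(v,\ell)\in N\times\{1,\dots,r\}$ is *repeated* if some lower-numbered activity $u$, in the same job or the same block as $v$, has $w_\ell(u)=w_\ell(v)$. The numbering of $N$ is fixed and does not depend on the list.

**Lemma 2.** *For sufficiently large $m$ and every $h\le m$, the words can be chosen so that:*

1. *the words of two distinct activities agree in at most six positions;*
2. *every activity list has fewer than $L/2$ exceptional blocks;*
3. *every activity list has at most $rn/8$ repeated pairs.*

**Proof:** Choose all letters independently and uniformly at random. We show that each property fails with probability tending to zero as $m\to\infty$, uniformly in $h$. Note that $m^2\le n\le m^3$.

*Property 1.* The failure probability is at most $n^2(r/g)^7\le r^7/m$.

*Property 2.* Let $x$ and $x'$ be fixed words that agree in at most six positions. If a random word meets both, it does so either in one position where $x$ and $x'$ agree, or in two different positions. This has probability at most $6/g+r^2/g^2$, which is at most $7/g$ for large $m$. A random word therefore fits a fixed frame with probability at most $28/g$.

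Suppose that some list has $L/2$ exceptional blocks. Number them $1,\dots,L/2$ in list order. We obtain

- a set $U$ of $n/2$ activities, namely the union of these blocks;
- a map $\beta:U\to\{1,\dots,L/2\}$, giving the block number, that is nondecreasing along every job;
- frames $Q_1,\dots,Q_{L/2}$ such that $w(v)$ fits $Q_{\beta(v)}$ for every $v\in U$.

For fixed $U$, $\beta$ and frames, the last condition has probability at most $(28/g)^{n/2}$. It remains to count the choices.

There are at most $2^n$ sets $U$. Since $\beta$ is nondecreasing along jobs, it is determined by $U$ and the multiset of pairs $(\text{job of }v,\ \beta(v))$ for $v\in U$. This is a multiset of size $n/2$ from a set of $m^2L/2=mn/2$ pairs. For $m\ge10$, the number of such multisets is at most
$$
\binom{(m+1)n/2}{n/2}\le\big(e(m+1)\big)^{n/2}\le(3m)^{n/2}.
$$
The number of sequences of frames is at most $(g^{4r})^{L/2}=(g^{4r/m})^{n/2}$, which is at most $2^{n/2}$ for large $m$. The failure probability is therefore at most
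$$
\left(4\cdot3m\cdot2\cdot\frac{28}{1000m}\right)^{n/2}=0.672^{\,n/2}.
$$

*Property 3.* Fix a list, and reveal the letters one at a time in order of activity number. Whatever has been revealed earlier, the next pair $(v,\ell)$ is repeated with probability at most $(h+m)/g\le1/500$. Any $t$ specified pairs are thus all repeated with probability at most $500^{-t}$.

Put $t=rn/8$. The probability of at least $t$ repeated pairs is at most
$$
\binom{8t}{t}500^{-t}\le\left(\frac{8e}{500}\right)^t\le e^{-3t}\le m^{-27n/8}.
$$
There are at most $n^n\le m^{3n}$ lists, so the failure probability is at most $m^{-3n/8}$. $\square$

### 6.4 The regret of an arbitrary ES-policy

From now on, fix words with the properties of Lemma 2. Let $X$ be a sufficient selection. Choose an activity list that is a linear extension of $\prec_X$, and consider its blocks.

**Lemma 3.** *There is a set $S\subseteq N$ with $|S|\ge n/4-n/(2m)$ such that any two members of $S$ in different blocks are comparable under $\prec_X$.*

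**Proof:** Since $X$ is sufficient, any two activities that are incomparable under $\prec_X$ have words that meet.

Say that a pair $(u,v)$ *jumps* a block $B$ if $u$ lies in an earlier block, $v$ lies in a later block, and $u$ and $v$ are incomparable. In that case every $z\in B$ is incomparable with $u$ or with $v$, because otherwise $u\prec_Xz\prec_Xv$. So $w(z)$ meets $w(u)$ or $w(v)$.

Suppose that two disjoint pairs $(u,v)$ and $(u',v')$ jump $B$. By Property 1, the quadruple $(w(u),w(v),w(u'),w(v'))$ is a frame. Every word in $B$ fits it, so $B$ is exceptional. Consequently, for a non-exceptional block there is a set of at most two activities that intersects every jumping pair: take the members of any one such pair, if there is one.

By Property 2, we can choose non-exceptional blocks $B_1,\dots,B_{L/2}$, numbered in list order. For each even $j$, mark at most two activities that intersect every pair jumping $B_j$. At most $L/2$ activities are marked in total. Let $S$ consist of the unmarked activities in the blocks $B_j$ with $j$ odd. Then
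$$
|S|\ge\frac{mL}4-\frac L2=\frac n4-\frac n{2m}.
$$
Two members of $S$ in different blocks are separated by some $B_j$ with $j$ even. Neither is marked, so they do not jump $B_j$, and they must be comparable. $\square$

**Proof of Theorem 5:** (a) Let $F$ be the set of activities that precede a member of $A_{\ell a}$ in $E$. Execute first $F$, then $A_{\ell a}$ as one batch, and then the remaining activities. This order respects $E$, because $A_{\ell a}$ is an antichain.

The first and third parts have height at most $h$, and their activities have duration $1$. Grouping by the first letter splits each of them into at most $g$ resource-feasible sets. By Lemma 1(b), each takes time at most $hg=1000hm$. The second part takes time at most $\gamma$.

(b) Take $S$ from Lemma 3, and define
$$
C_{\ell a}=\{v\in S:\ w_\ell(v)=a\text{ and }(v,\ell)\text{ is not repeated}\}.
$$
Each member of $C_{\ell a}$ is the lowest-numbered activity of its job with letter $a$ in position $\ell$, so $C_{\ell a}\subseteq A_{\ell a}$. The same holds with "block" in place of "job", so the members lie in different blocks. By Lemma 3 they form a chain of $\prec_X$. Therefore
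$$
s_{n+1}(X,\mathbf p^{\ell a})\ge\gamma\,|C_{\ell a}|.
$$
Every non-repeated pair $(v,\ell)$ with $v\in S$ contributes to exactly one of the sets $C_{\ell a}$. By Property 3, for $m\ge20$,
$$
\sum_{\ell,a}|C_{\ell a}|\ge r|S|-\frac{rn}8\ge\frac{rn}{10}.
$$
The average of $|C_{\ell a}|$ over the $rg$ choices of $(\ell,a)$ is thus at least $n/(10g)=hm/10^4$. $\square$

**Proof of the lower bound in Theorem 1:** Give the project of Theorem 5 the duration sets $P_i=\{1,\gamma\}$. For every sufficient selection $X$,
$$
\frac1{rg}\sum_{\ell,a}\frac{s_{n+1}(X,\mathbf p^{\ell a})}{s^*_{n+1}(\mathbf p^{\ell a})}
\ \ge\ \frac{\gamma\,hm}{10^4(\gamma+2000\,hm)}
\ \ge\ 10^{-8}\min\{\gamma,hm\}.\tag{2}
$$

Now let $n$ and $h$ be arbitrary, with $n$ large. Put $h'=\min\{h,\lfloor n^{1/3}/2\rfloor\}$, and let $m$ be the largest multiple of $4$ with $h'm^2\le n$. Since $\sqrt{n/h'}\ge\sqrt2\,n^{1/3}$, we have
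$$
m\ge\tfrac12\sqrt{n/h'}\ge\max\{h',m_0\}.
$$
So (2) applies with $h'$ in place of $h$. Moreover, $h'\ge\frac14\min\{h,n^{1/3}\}$, and hence
$$
h'm\ge\tfrac12\sqrt{h'n}\ge\tfrac14\min\{\sqrt{hn},n^{2/3}\}.
$$
This proves the bound for large $n$. For the remaining values of $n$, it follows from $\Phi\ge1$ after decreasing $c$. $\square$

### 6.5 Other classes of policies

Inequality (2) bounds an average over a fixed family of scenarios. It therefore also holds in expectation when $X$ is drawn at random, so randomization does not improve the order of the worst case.

The lower bound also covers preselective policies [6]. Such a policy designates, in each minimal forbidden set, one activity that must wait for the completion of some other member. In our project all minimal forbidden sets are pairs, so every preselective policy is an ES-policy.

Finally, suppose that the durations are random with a known joint distribution. A general non-anticipative policy can then use the durations it has observed to infer others.

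**Corollary 2.** *For positive random durations with finite means and an arbitrary joint distribution, some ES-policy has expected makespan at most $2n^{2/3}$ times that of any non-anticipative policy. For infinitely many $n$, there are a project and a joint distribution for which every ES-policy is worse than some non-anticipative policy by a factor $\Omega(n^{2/3})$.*

**Proof:** The policy of Theorem 3 is within a factor $2n^{2/3}$ of the optimum in every scenario, which proves the first statement.

For the second, take the project above with $h=m$, so that $n=m^3$. Let $\gamma=n$, and choose $\mathbf p^{\ell a}$ with $(\ell,a)$ uniformly at random. By Theorem 5(b), every ES-policy has expected makespan at least $n\cdot n^{2/3}/10^4$.

Consider the policy that executes activities one at a time until two of them have had duration $\gamma$, or until the project ends. These two activities both have letter $a$ in position $\ell$. By Property 1, at most six candidates for $(\ell,a)$ remain.

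Let $U$ be the set of unprocessed activities in the candidate sets $A_{\ell a}$. It has height at most six and is a union of at most six resource-feasible sets. By Lemma 1, the project can be completed with at most $36$ batches covering $U$, together with singletons of duration $1$. The makespan is at most $38\gamma+n=39n$. $\square$

## 7 Summary and conclusions

We have determined, up to a constant factor, the largest minimax relative regret of ES-policies in terms of the size, height and duration spread of a project. With unrestricted resources and large spread, the makespan ratio grows from order $\sqrt n$ for unrelated activities to order $n^{2/3}$ at height $n^{1/3}$, and no further. With a fixed number of resource types it has order $\sqrt n$ at every height. Simple batch policies attain these orders, whereas the two benchmark heuristics of [1] can lose a factor linear in $n$ with a single resource type. The constant in our lower bound is small and has not been optimized, so that bound is of asymptotic interest.

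Two questions remain open. The first is the exact dependence on a growing number of resource types. A ratio of order $n^{2/3}$ needs $\Omega(n^{1/3})$ types by Theorem 4(a), and $n$ types suffice by the encoding in Section 5.2. The second is whether general non-anticipative policies, facing arbitrary positive durations, can always achieve a ratio $o(n^{2/3})$ against the optimum in hindsight.
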